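\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EG}{\mathbb{E}^{\mathcal G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Continuity of Optimal Singular Controls for Convex\\ Stochastic Recursive Systems with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an optimal singular control of a forward-backward stochastic differential equation with random coefficients can jump. The dimension is arbitrary, and the singular control acts in finitely many directions. The dynamics are affine. The diffusion coefficient does not depend on the state, but it may be degenerate, controlled and discontinuous in time. The generator is convex, is strongly convex in the controlled directions, and separates $(x,y)$ from $z$ and the regular control. Randomness enters through an adapted process that changes by $O(\sqrt\delta)$ when the Brownian increments on an interval of length $\delta$ are resampled. Lipschitz path-dependent diffusions and rough Gaussian Volterra processes have this property.

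Under these assumptions we supplement the maximum principle with a junction condition. It implies that, on $(0,T)$, an optimal state can jump only when the coefficient process does. For nonnegative costs and positive control prices, optimal controls exist, and their singular part is continuous on $(0,T)$ whenever the coefficient process is. Two examples mark the limits of the result. Continuity fails if $\sqrt\delta$ is replaced by $\sqrt\delta\,|\log\delta|^3$, and it fails if all directions are available at Euclidean cost.
\end{abstract}

\section{Introduction}

Singular stochastic control deals with interventions whose cost is proportional to their size, so that the best policy need not have a rate. The subject goes back to Bather and Chernoff \cite{BC}. In the classical one-dimensional follower problems \cite{BSW,KS}, the optimal policy may jump at the start, and afterwards it reflects the state continuously at a free boundary. A basic question is whether later jumps remain absent when there are several control directions and the environment is random.

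We study this question for the forward-backward stochastic differential equation (FBSDE for short)
\begin{equation}\label{sys}
\left\{
\begin{aligned}
X_t&=x+\int_0^t b(r,\Theta_r,X_r,v_r)\dd r+\int_0^t\sigma(r,\Theta_r,v_r)\dd W_r+\int_{[0,t]}G(r)\dd\xi_r,\\
Y_t&=\Phi(\Theta_T,X_T)+\int_t^T f(r,\Theta_r,X_r,Y_r,Z_r,v_r)\dd r+\int_{(t,T]}K(r)\cdot\mathrm d\xi_r-\int_t^T Z_r\cdot\mathrm dW_r .
\end{aligned}
\right.
\end{equation}
Here $v$ is the regular control, and the singular control $\xi$ has $m$ nondecreasing components. The given adapted process $\Theta$ carries the randomness of the coefficients. It need not be Markovian or a semimartingale. The cost to be minimized is
\begin{equation}\label{cost}
J(v,\xi)=Y_0+K(0)\cdot\xi_0 .
\end{equation}

Earlier work follows three routes. The first proves regularity for the Hamilton--Jacobi--Bellman (HJB) inequality and its free boundary. Soner and Shreve \cite{SS} obtained in this way a continuous optimal reflection for planar Brownian motion with Euclidean control cost. For a single control direction, see \cite{CMR,SS2}. Recently Chen and Qian \cite{CQ} proved $C^{2,\alpha}$ regularity, corner points included, for a class of stationary problems with nondegenerate noise. All these results concern Markovian problems.

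The second route avoids regularity of the free boundary. Kruk \cite{Kruk} and Dianetti and Ferrari \cite{DF} characterize optimal controls of Markovian problems by a \emph{modified} Skorokhod problem, which allows jumps along the boundary.

The third route admits random coefficients. It consists of the maximum principle of Cadenillas and Haussmann \cite{CH} (see Hu, Liu and Tang \cite{HLT} for a recent general version) and, in dimension one, the representation theorem of Bank and El Karoui \cite{BE}. The maximum principle locates the times at which the control may act, but does not say whether it acts continuously. We know of no general continuity theorem for non-Markovian problems with several interacting control directions.

Recursive costs rest on the theory of backward equations \cite{PP,EPQ}. Zhang studied their singular control through the HJB inequality in \cite{Z1} and through the maximum principle in \cite{Z2}. The latter paper is our starting point. It closes by asking about the existence of optimal controls, their construction by reflection, time-dependent $G$ and $K$, and random coefficients.

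We treat affine dynamics and convex costs. The generator is strongly convex in the controlled directions, and $f_x,f_y$ are continuous and independent of $(z,v)$. The process $\Theta$ satisfies a resampling estimate of order $\sqrt\delta$. These are Assumptions (A1)--(A3) below. Our contributions are as follows.

\begin{itemize}
\item We prove a \emph{junction condition} (Theorem \ref{junction}). If the optimal state jumps inside $(0,T)$, then the switching function of each direction used has nonpositive drift just before the jump and nonnegative drift just after it.

\item We deduce that the optimal state jumps inside $(0,T)$ only when $\Theta$ does, and we bound the size of the jump (Theorem \ref{main}). If also the costs are nonnegative, $K>0$ and $\Theta$ is continuous, then optimal controls exist and every optimal $\xi$ is continuous on $(0,T)$. No nondegeneracy of the noise and no rank condition on $G$ is needed.

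\item We show that the order $\sqrt\delta$ is sharp up to a logarithmic factor (Example \ref{exlog}). We also show that, in contrast with \cite{SS}, continuity fails in the plane for the Euclidean cost, although it holds for every polygonal cost (Example \ref{exdisc}).
\end{itemize}

In a deterministic problem the junction condition is immediate, because the switching function is nonnegative and vanishes at the jump. For It\^o processes this argument breaks down: $(1+W)^2$ reaches zero with drift $+1$. We therefore compare the optimal trajectory with a copy whose noise is resampled on a short interval. The comparison shows that the time left before a jump is asymptotically deterministic. It also shows that the switching function cannot be large on the rare event that the jump does not happen. Together these facts restore the deterministic argument. The resampling device is the decoupling of Geiss and Ylinen \cite{GY}. The first of the two facts adapts De Giorgi's observation \cite{DG} that a Sobolev function cannot pass between two levels without taking intermediate values.

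Section \ref{sec2} collects notation and assumptions. Section \ref{sec3} contains the maximum principle and the junction condition. The continuity theorem and the examples are in Section \ref{sec4}, and Section \ref{sec5} lists open questions. Two proofs are deferred to the Appendix.

\section{Preliminaries and Notations}\label{sec2}

Let $(\Omega,\F,P)$ be the Wiener space of a $d$-dimensional Brownian motion $W$ on $[0,T]$, with augmented filtration $(\F_t)$. We write $\E_t=\E[\,\cdot\,|\F_t]$ and take continuous versions of all martingales. Put $L^{\infty-}=\bigcap_{k\ge1}L^k$. The letter $C$ denotes a constant, and $\Lambda\geq1$ denotes an $\F_T$-measurable element of $L^{\infty-}$. Both may change from line to line and may depend on the control under study, but not on the times $t,s$.

The process $\Theta$ takes values in a separable Hilbert space. We write
\[
\|\Theta\|^2=\int_0^T|\Theta_r|^2\dd r+|\Theta_T|^2,\qquad \|X\|_2^2=\int_0^T|X_r|^2\dd r,\qquad \Delta X_t=X_t-X_{t-}.
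\]
The state $X$ takes values in $\R^n$, and $U$ is a nonempty compact convex subset of a Euclidean space. A pair $(v,\xi)$ is \emph{admissible} if $v$ is progressively measurable with values in $U$, and $\xi$ is an adapted c\`adl\`ag $\R^m$-valued process with nondecreasing components, $\xi_{0-}=0$ and $\xi_T\in L^{\infty-}$. Jumps at $0$ and $T$ are allowed.

\paragraph{Resampling.}
On a product space let $\tilde W$ be an independent copy of $W$. Given $0\le t<s\le T$, we always put $\delta=s-t$ and
\[
W'_r=\int_0^r 1_{(t,s]}\dd\tilde W+\int_0^r 1_{(t,s]^c}\dd W .
\]
For a functional $\zeta=\zeta(W)$ we write $\zeta'=\zeta(W')$. Primed processes solve the primed equations, driven by $W'$. Adapted processes agree with their primed copies on $[0,t]$, and after time $s$ both are driven by the increments of $W$. Let $(\G_r)$ be the augmented filtration of $(W,W')$, and put $\EG=\E[\,\cdot\,|\G_s]$.

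\begin{definition}
A family of random variables $\zeta$, indexed by the pairs $t<s$, is $O(\delta^\alpha)$ if for every $k\ge1$ there is a $\Lambda$ such that $\E_t|\zeta|^k\le\delta^{\alpha k}\,\E_t\Lambda$ for all $t<s$.
\end{definition}

This property is preserved by sums, by priming, and by conditioning on any $\sigma$-field containing $\F_t$. Orders add under products. A fixed element of $L^{\infty-}$ is $O(1)$.

Write $w=(\theta,x,y,z,v)$. The constants $L,c>0$ are fixed.

\begin{description}
\item[(A1)] The map $b$ is affine in $(\theta,x,v)$ and $\sigma$ is affine in $(\theta,v)$, with deterministic, bounded, measurable coefficients. The matrix $A(t)=b_x(t)$ is continuous. The maps $G:[0,T]\to\R^{n\times m}$ and $K:[0,T]\to\R^m$ are of class $C^1$.

\item[(A2)] The function $f$ is measurable. The functions $f(t,\cdot)$ and $\Phi$ have $L$-Lipschitz derivatives, $f(\cdot,0)$ and $Df(\cdot,0)$ are bounded, and $|f_y|+|f_z|\le L$. The derivatives $f_x,f_y$ are continuous functions of $(t,\theta,x,y)$ alone. For some orthogonal projection $\Pi$ of $\R^n$ with $\Pi G(t)=G(t)$ for all $t$,
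\begin{align}
f(t,\hat w)-f(t,w)-Df(t,w)(\hat w-w)&\ge c\,|\Pi(\hat x-x)|^2-L|\hat\theta-\theta|^2,\label{cvxf}\\
\Phi(\hat\theta,\hat x)-\Phi(\theta,x)-D\Phi(\theta,x)(\hat\theta-\theta,\hat x-x)&\ge-L|\hat\theta-\theta|^2.\label{cvxphi}
\end{align}

\item[(A3)] The process $\Theta$ is adapted and c\`adl\`ag, $\sup_r|\Theta_r|\in L^{\infty-}$, and $\|\Theta'-\Theta\|=O(\delta^{1/2})$.
\end{description}

For existence we shall add one more assumption.

\begin{description}
\item[(A4)] All components of $K$ are positive, $\Phi\ge0$, and $f(t,\theta,x,0,0,v)\ge0$.
\end{description}

\begin{remark}\label{remA3}
Assumption (A3) is a derivative-free form of a bound on the Malliavin derivative of the data; see \cite{GY}. Nothing of this kind is assumed about the optimal control. Here are two classes of examples.

(a) Let $\Theta$ solve a stochastic differential equation whose coefficients are measurable in time, of linear growth, and Lipschitz in the past of the path for the supremum norm. Both $\Theta$ and $\Theta'$ move by $O(\delta^{1/2})$ on $[t,s]$. Gronwall's lemma carries this bound to $[s,T]$.

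(b) Let $\Theta_r=\int_0^r\mathsf k(r-u)\dd W_u$, with $\mathsf k\in L^2(0,T)$ and continuous paths on $[0,T]$. Riemann--Liouville fractional Brownian motion of any Hurst index is of this form. Then $\Theta'-\Theta$ is Gaussian and independent of $\F_t$, and $\E\|\Theta'-\Theta\|_2^2\le2\delta\|\mathsf k\|_2^2$. Hence (A3) holds once the value $\Theta_T$, which enters only $\Phi$, is reset to $0$.
\end{remark}

We use the following estimate of Briand et al.\ \cite{BDH}. The conditional form is obtained by multiplying the equation by the indicator of a set in $\G_s$.

\begin{lemma}\label{bsde}
Let $y_r=\zeta+\int_r^Tg_u\dd u-\int_r^Tz_u\dd W_u$ on $[s,T]$, where $|g|\le g^0+L|y|+L|z|$. Suppose that $\sup_r|y_r|$ and $\int_s^T g^0\dd u$ are in $L^{\infty-}$. Then, for $k>1$,
\[
\EG\Big[\sup_{s\le r\le T}|y_r|^k+\Big(\int_s^T|z|^2\dd u\Big)^{k/2}\Big]\le C_k\,\EG\Big[\Big(|\zeta|+\int_s^Tg^0\dd u\Big)^k\Big].
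\]
\end{lemma}

The process $Y+\int_{[0,\cdot]}K\cdot\mathrm d\xi$ solves a Lipschitz backward equation. Hence (\ref{sys}) has a unique solution for each admissible control, and $\sup|X|$, $\sup|Y|$, $\|Z\|_2\in L^{\infty-}$.

Martingale integrands can be recovered by resampling.

\begin{lemma}\label{integrand}
Let $\mathrm d\pi=\alpha\dd r+\zeta\cdot\mathrm dW$ with $\E\int_0^T(\alpha^2+|\zeta|^2)\dd r<\infty$. For a.e.\ $t$,
\[
\zeta_t=\lim_{s\downarrow t}\delta^{-1}\E_t\big[(\pi_s-\pi'_s)(W_s-W_t)\big]\quad\text{in }L^1 .
\]
If $\pi_r=\E_rF$, then $\pi_s-\pi_s'$ may be replaced by $F-F'$.
\end{lemma}

\begin{proof}
Given $\F_t$, primed variables are independent of $W_s-W_t$, so they contribute nothing. What remains is $\delta^{-1}\E_t\int_t^s\zeta\dd r$, plus a term of $L^1$ norm at most $C(\E\int_t^s\alpha^2\dd r)^{1/2}$. Now apply Lebesgue's differentiation theorem to $r\mapsto\zeta_r\in L^2(P)$.
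\end{proof}

\section{Maximum Principle and Junction Condition}\label{sec3}

\subsection{First-Order Conditions}

Fix an admissible control. Derivatives of $f$ are evaluated along $w_r=(\Theta_r,X_r,Y_r,Z_r,v_r)$. As in \cite{Z2}, the adjoint equations are
\begin{equation}\label{adj}
\left\{
\begin{aligned}
\mathrm d\chi&=\chi\,(f_y\dd r+f_z\cdot\mathrm dW), &\chi_0&=1,\\
-\mathrm dp&=(A^\top p+f_x+f_yp+qf_z)\dd r-q\dd W,\qquad &p_T&=\Phi_x(\Theta_T,X_T).
\end{aligned}
\right.
\end{equation}
The variables $\sup\chi$, $\sup\chi^{-1}$, $\sup|p|$ and $\|q\|_2$ are in $L^{\infty-}$. Let $H_v$ and $H_\theta$ be the gradients in $v$ and $\theta$ of $p\cdot b+\langle q+pf_z^\top,\sigma\rangle+f$, with $p$ and $q+pf_z^\top$ held fixed. We introduce the \emph{switching function} in two normalizations:
\[
\phi=K+G^\top p,\qquad\psi=\chi\phi .
\]
Since $\mathrm d(\chi p)=-\chi(A^\top p+f_x)\dd r+\chi(q+pf_z^\top)\dd W$, we have
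\begin{equation}\label{nu}
\psi-\int_0^\cdot\chi\nu\dd r\ \text{ is a martingale},\qquad
\nu=\dot K+\dot G^\top p+f_yK-G^\top(A^\top p+f_x).
\end{equation}
By (A1)--(A3), the process $\nu$ is c\`adl\`ag and $\sup|\nu|\in L^{\infty-}$.

Fix $t<s$ and put
\[
\kappa=\big(\EG\|\Theta'-\Theta\|^8\big)^{1/8}=O(\delta^{1/2}).
\]
A \emph{competitor} consists of a $\G_s$-measurable state $\hat X_s$, a coefficient process $\hat\Theta$, and a control $(\hat v,\hat\xi)$ on $(s,T]$. The processes are $(\G_r)$-adapted, all moments are finite, and $|\hat\Theta-\Theta|\le|\Theta'-\Theta|$. Let $(\hat X,\hat Y,\hat Z)$ be the corresponding solution of (\ref{sys}) on $[s,T]$. Let $R_r$ and $R^\Phi$ be the left sides of (\ref{cvxf}) and (\ref{cvxphi}) along the two trajectories.

\begin{lemma}\label{expansion}
Let \emph{(A1)--(A3)} hold.

\emph{(i)} There is a linear map $\ell$, with $\G_s$-measurable values, such that every competitor satisfies
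\begin{multline}\label{ident}
\hat Y_s-Y_s=p_s\cdot(\hat X_s-X_s)+\ell(\hat\Theta-\Theta)\\
+\chi_s^{-1}\EG\Big[\int_s^T\chi\big(H_v\cdot(\hat v-v)+R\big)\dd r+\int_{(s,T]}\psi\cdot\mathrm d(\hat\xi-\xi)+\chi_TR^\Phi\Big].
\end{multline}
Likewise, if $(\hat v,\hat\xi)$ is admissible and $\hat\Theta=\Theta$, then $J(\hat v,\hat\xi)-J(v,\xi)$ is the expectation of the bracket, with both integrals taken over $[0,T]$.

\emph{(ii)} Suppose the competitor uses the control $(v,\xi)$, and put $a=\hat X_s-X_s$. Then
\begin{equation}\label{fwd}
\EG\sup_{s\le r\le T}|\hat X_r-X_r|^8\le C(|a|+\kappa)^8 .
\end{equation}
There is a $\G_s$-measurable $\Gamma=O(1)$, independent of the competitor, such that if $|a|\le1$,
\begin{equation}\label{upper}
\hat Y_s\le Y_s+p_s\cdot a+\ell(\hat\Theta-\Theta)+\Gamma(|a|^2+\kappa^2).
\end{equation}
The same statements hold with the roles of the primed and unprimed systems exchanged.
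\end{lemma}

The proof is in the Appendix. The next result is the maximum principle of \cite{CH,Z2} in our setting.

\begin{proposition}\label{mp}
Let \emph{(A1)--(A3)} hold. An admissible control is optimal if and only if, almost surely,
\begin{equation}\label{mpcond}
\psi^i\ge0\ \text{ on }[0,T]\text{ for all }i,\qquad\int_{[0,T]}\psi\cdot\mathrm d\xi=0,\qquad\min_{u\in U}H_v\cdot(u-v)=0\ \text{ a.e.}
\end{equation}
All optimal controls give the same process $\Pi X$ on $[0,T)$.
\end{proposition}

\begin{proof}
When $\hat\Theta=\Theta$ we have $R\ge c|\Pi(\hat X-X)|^2$ and $R^\Phi\ge0$. So Lemma \ref{expansion}(i) shows that (\ref{mpcond}) implies optimality and uniqueness of $\Pi X$.

Conversely, move an optimal control by a fraction $\varepsilon$ towards $(\hat v,\hat\xi)$. By Lemma \ref{bsde}, the remainders contribute at most $C\varepsilon^2$. Hence
\[
\E\Big[\int_0^T\chi H_v\cdot(\hat v-v)\dd r+\int_{[0,T]}\psi\cdot\mathrm d(\hat\xi-\xi)\Big]\ge0 .
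\]
Adding to $\xi^i$ a unit jump at time $r$ on a set in $\F_r$ gives $\psi^i_r\ge0$. The choice $\hat\xi=0$ then gives the second condition, and varying $\hat v$ gives the third.
\end{proof}

\begin{proposition}\label{exist}
Under \emph{(A1)--(A4)} an optimal control exists.
\end{proposition}

The proof is in the Appendix.

\subsection{The Junction Condition}

\begin{theorem}\label{junction}
Let \emph{(A1)--(A3)} hold, and let $(v,\xi)$ be optimal. Almost surely, for every $r\in(0,T)$ with $\Delta X_r\ne0$ and every $i$ with $\Delta\xi^i_r>0$,
\begin{equation}\label{junc}
\nu^i_{r-}\le0\le\nu^i_r .
\end{equation}
\end{theorem}

The proof rests on four lemmas, in which the assumptions of the theorem are in force. The first is a monotonicity inequality between the optimal trajectory and its resampled copy. Put
\[
S=(p'_s-p_s)\cdot(X'_s-X_s),\qquad\mathcal E(\zeta)=\EG\int_s^T\frac{\chi_r}{\chi_s}\,|\Pi\zeta_r|^2\dd r .
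\]

\begin{lemma}\label{mono}
There are $\G_s$-measurable variables $\Gamma\ge1$ and $M\ge0$, with $\Gamma=O(1)$ and $M=O(\delta)$, such that
\[
\max\Big\{\frac{|p'_s-p_s|^2}{4\Gamma},\ \frac c2\,\mathcal E(X'-X)\Big\}\le S+M .
\]
\end{lemma}

\begin{proof}
Choose $\Gamma\ge1+|p_s|+|p_s'|$ so that (\ref{upper}) holds for both systems. We use the midpoint $\hat\Theta=(\Theta+\Theta')/2$. Let $\ell_0$ and $\ell_1$ be the values at $(\Theta'-\Theta)/2$ of the linear maps of the unprimed and the primed system.

Consider the competitor with control $(v',\xi')$ and initial state $X_s'+a$, where $a$ is $\G_s$-measurable and $|a|\le1$. Apply (\ref{upper}) about the primed system. Apply (\ref{ident}), (\ref{mpcond}) and (A2) about the unprimed one. This gives
\begin{align*}
\hat Y_s&\le Y'_s+p'_s\cdot a-\ell_1+\Gamma(|a|^2+\kappa^2),\\
\hat Y_s&\ge Y_s+p_s\cdot(X'_s+a-X_s)+\ell_0+c\,\mathcal E(\hat X-X)-C\kappa^2 .
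\end{align*}
The same two estimates, for the competitor with control $(v,\xi)$ and initial state $X_s$, give
\[
Y'_s+p'_s\cdot(X_s-X'_s)-\ell_1-C\kappa^2\le Y_s+\ell_0+\Gamma\kappa^2 .
\]
When we combine the three inequalities, $Y_s$, $Y_s'$, $\ell_0$ and $\ell_1$ cancel:
\[
c\,\mathcal E(\hat X-X)-(p'_s-p_s)\cdot a-\Gamma|a|^2\le S+C\Gamma\kappa^2 .
\]
The choice $a=(p_s-p'_s)/(2\Gamma)$ gives the first bound. For the second, take $a=0$ and use $\mathcal E(X'-X)\le2\mathcal E(\hat X-X)+2\mathcal E(\hat X-X')$. The last term is at most $C\kappa^2$ by (\ref{fwd}), because $\EG\sup_{r\ge s}(\chi_r/\chi_s)^2\le C$. So we may take $M=C\Gamma\kappa^2$.
\end{proof}

For $r\in[t,s]$ put $\eta_r=\xi_r-\xi_t$. Since $\psi\cdot\mathrm d\xi=0$, integration by parts shows that
\begin{equation}\label{psieta}
\psi_r\cdot\eta_r-\int_t^r\chi\,\nu\cdot\eta\dd u,\quad t\le r\le s,\quad\text{is a continuous martingale.}
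\end{equation}
By (A1), $X_s-X_t=G(s)\eta_s+O(\delta^{1/2})$. Therefore
\begin{equation}\label{Sdec}
S=\phi_s\cdot\eta_s+\phi'_s\cdot\eta'_s-\phi_s\cdot\eta'_s-\phi'_s\cdot\eta_s+(p'_s-p_s)\cdot\rho,\qquad\rho=O(\delta^{1/2}).
\end{equation}
The four scalar products containing $\phi$ or $\phi'$ are nonnegative. We now show that the optimal trajectory inherits the resampling estimate of the data.

\begin{lemma}\label{stab}
We have
\begin{gather}
\E_t[\phi_s\cdot\eta_s]\le\delta\,\E_t\Lambda,\label{st1}\\
\E_t\big[|p'_s-p_s|^{3/2}+\|\Pi(X'-X)\|_2^{3/2}\big]\le\delta^{3/4}\,\E_t\Lambda,\label{st2}\\
p'_s-p_s=O(\delta^{1/2}).\label{st3}
\end{gather}
\end{lemma}

\begin{proof}
By (\ref{psieta}), $\E_t[\psi_s\cdot\eta_s]\le\delta\,\E_t\Lambda$. Distinguishing whether or not $\chi_s\ge\chi_t/2$, we get
\[
\phi_s\cdot\eta_s\le2\chi_t^{-1}\psi_s\cdot\eta_s+4(\chi_s/\chi_t-1)^2\,\phi_s\cdot\eta_s .
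\]
The last term is $O(\delta)$, which proves (\ref{st1}).

By Young's inequality and Lemma \ref{mono}, $|(p'_s-p_s)\cdot\rho|\le\frac12(S+M)+2\Gamma|\rho|^2$. With (\ref{Sdec}) and (\ref{st1}) this yields $\E_t[S+M]\le\delta\,\E_t\Lambda$. We insert this in Lemma \ref{mono} and remove the weights by H\"older's inequality
\[
\E_t|\zeta|^{3/2}\le\big(\E_t[|\zeta|^2/\varpi]\big)^{3/4}\big(\E_t\varpi^3\big)^{1/4},
\]
once with $\varpi=\Gamma$ and once with $\varpi=\sup\chi/\inf\chi$. Since $X'=X$ on $[0,t]$ and $\int_t^s|X'-X|^2\dd r=O(\delta)$, we obtain (\ref{st2}).

Lemma \ref{integrand}, applied to the components of $p$, and (\ref{st2}) give $|q_t|\le C(\E_t\Lambda)^{2/3}$ for a.e.\ $t$. By Doob's inequality, $|q|$ is bounded by a single element of $L^{\infty-}$. Then (\ref{adj}) gives $p_s-p_t=O(\delta^{1/2})$. Since $p'_t=p_t$, (\ref{st3}) follows.
\end{proof}

The next lemma says that an occupation time is nearly deterministic unless the state spends time in a transition layer.

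\begin{lemma}\label{poinc}
Let $l$ be an affine function on $\R^n$. Put
\[
g(x)=\min\{l(\Pi x)^+,1\},\qquad F=\int_t^sg(X_u)\dd u,\qquad\mu=\int_t^s1_{\{-1<l(\Pi X_u)<2\}}\dd u .
\]
Then, with $\Lambda$ depending on $l$,
\[
\Var_t(F/\delta)\le\E_t[\Lambda]\,\big(\E_t(\mu/\delta)^3\big)^{1/3}.
\]
\end{lemma}

\begin{proof}
If $l(\Pi x)\notin(-1,2)$ and $g(\hat x)\ne g(x)$, then $|l(\Pi\hat x)-l(\Pi x)|\ge1$. Hence
\[
|g(\hat x)-g(x)|\le C|\Pi(\hat x-x)|\,1_{\{-1<l(\Pi x)<2\}}+C|\Pi(\hat x-x)|^{5/4}.
\]
In this proof, primes refer to resampling on $(r,r+h]$. With $D=\|\Pi(X'-X)\|_2$ we obtain $|F'-F|\le C\mu^{1/2}D+CD^{5/4}$. Apply H\"older's inequality, with exponents $(6,\frac32,6)$ for the first term and $(\frac65,6)$ for the second. By (\ref{st2}),
\[
\E_r\big[|F'-F|\,|W_{r+h}-W_r|\big]\le Ch\,(\E_r\mu^3)^{1/6}(\E_r\Lambda)^{2/3}+Ch^{9/8}(\E_r\Lambda)^{5/6}.
\]
Write $F=\E F+\int_0^s\zeta\cdot\mathrm dW$. Lemma \ref{integrand} gives $|\zeta_r|^2\le C(\E_r\mu^3)^{1/3}(\E_r\Lambda)^{4/3}$ for a.e.\ $r$. Consequently
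\[
\Var_tF=\int_t^s\E_t|\zeta_r|^2\dd r\le C\delta\,(\E_t\mu^3)^{1/3}(\E_t\Lambda^2)^{2/3}.
\]
Divide by $\delta^2$.
\end{proof}

The last lemma bounds the switching function in each direction in which a push is expected, even along paths where no push occurs.

\begin{lemma}\label{ui}
Put $\bar\eta=\E_t\eta_s$. There is an $\F_T$-measurable $Q\ge0$, with $Q=O(\delta)$, such that almost surely
\[
\psi_r\cdot\bar\eta\le\psi_r\cdot\eta_r+Q\qquad\text{for all }r\in[t,s].
\]
\end{lemma}

\begin{proof}
By Lemma \ref{mono}, $S\ge-M$. By (\ref{st3}), the last term of (\ref{Sdec}) is $O(\delta)$. Hence
\[
\phi_s\cdot\eta'_s\le\phi_s\cdot\eta_s+\phi'_s\cdot\eta'_s+O(\delta).
\]
Given $\F_t$, the pair $(\phi'_s,\eta'_s)$ is a copy of $(\phi_s,\eta_s)$ independent of $\F_s$. Condition on $\F_s$, use (\ref{st1}), and multiply by $\chi_s$. The result is $\psi_s\cdot(\bar\eta-\eta_s)\le Q_0$, with $0\le Q_0=O(\delta)$.

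By (\ref{nu}) and (\ref{psieta}), the process $\psi\cdot(\bar\eta-\eta)$ on $[t,s]$ is a martingale plus a drift term of total variation $Q_1=O(\delta)$. It is therefore bounded above by $Q=\sup_{t\le r\le s}\E_r[Q_0+Q_1]$. Doob's inequality gives $Q=O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{junction}]
Countably many stopping times exhaust the jumps of $\xi$. Fix one of them, $\tau\le T$, and an index $i$. By (\ref{mpcond}), $\psi^i_\tau=0$ on $\{\Delta\xi^i_\tau>0\}$. On this event,
\[
0\le\E\big[\psi^i_{(\tau+h)\wedge T}\,\big|\,\F_\tau\big]=\E\Big[\int_\tau^{(\tau+h)\wedge T}\chi\nu^i\dd r\,\Big|\,\F_\tau\Big].
\]
Dividing by $h$ and letting $h\downarrow0$ gives $\nu^i_\tau\ge0$ when $\tau<T$. It remains to prove the left inequality in (\ref{junc}).

\smallskip\noindent\emph{Step 1: localization.}
Suppose that the left inequality fails at $\tau$ with positive probability. Recall that $\Pi\Delta X=\Delta X$. By countability, there are $\varepsilon>0$ and an affine function $l$ such that the following event $E\in\F_\tau$ has positive probability:
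\begin{gather*}
\varepsilon<\tau<T-\varepsilon,\qquad\Delta\xi^i_\tau\ge\varepsilon,\qquad l(\Pi X_\tau)>2,\\
\chi_r\nu^i_r\ge\varepsilon\quad\text{and}\quad l(\Pi X_r)\le-1\qquad\text{for all }r\in[\tau-\varepsilon,\tau).
\end{gather*}
For rational $h\in(0,\varepsilon)$, let $E_h$ be the part of $E$ on which $l(\Pi X)\ge2$ throughout $[\tau,\tau+h]$. By right continuity, $E_h\uparrow E$ as $h\downarrow0$. So $P(E_h|\F_\tau)\to1$ almost surely on $E$.

For rational $t$, choose regular conditional probabilities $P_t$ given $\F_t$. Below we use only countably many almost sure relations, indexed by rational parameters. Fix $\omega\in E$ at which they all hold, and evaluate every conditional expectation at $\omega$. Limits are taken as $t\uparrow\tau(\omega)$ through rationals. Since Brownian martingales are continuous,
\begin{equation}\label{mc}
\E_t\zeta\longrightarrow\E[\zeta|\F_\tau]
\end{equation}
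for each of the fixed integrable variables $\zeta$ that occur. In particular, $\E_t\Lambda$ stays bounded.

We have $P_t(\tau>t)=1$. By (\ref{mc}), $P_t(\tau\le u)\to1$ for each rational $u>\tau(\omega)$. Thus a median $m_t$ of $\tau-t$ under $P_t$ is positive and tends to zero. Choose a rational $s=s(t)$ with
\[
2m_t\le\delta=s-t\le3m_t .
\]

\smallskip\noindent\emph{Step 2: the time left before the jump is asymptotically deterministic.}
Let $\alpha=\min\{(\tau-t)/\delta,1\}$, and let $F,\mu$ be as in Lemma \ref{poinc}. If $\delta\le h$, then
\[
\mu=0\quad\text{and}\quad F/\delta=1-\alpha\qquad\text{on }E_h\cap\{t<\tau\le t+\varepsilon\}.
\]
By (\ref{mc}), the $P_t$-probability of this event tends to $P(E_h|\F_\tau)$, which is close to one for small $h$. So the two identities hold with $P_t$-probability tending to one.

The variables $\mu/\delta$, $F/\delta$ and $\alpha$ lie in $[0,1]$. Lemma \ref{poinc} therefore gives $\Var_t\alpha\to0$. Since $\alpha$ has a median in $[\frac13,\frac12]$, we conclude that
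\begin{equation}\label{good}
P_t(B)\to1,\qquad\text{where }B=E\cap\{t+\delta/4\le\tau<s\}.
\end{equation}

\smallskip\noindent\emph{Step 3: a lower bound.}
When $\delta<\varepsilon$, we have $\chi\nu^i\ge\varepsilon$ throughout $[t,\tau)$ on $B$. Using $\psi^i_t\ge0$, (\ref{nu}) and (\ref{good}), we get
\begin{equation}\label{low}
\E_t\psi^i_{\tau\wedge s}\ge\E_t\int_t^{\tau\wedge s}\chi\nu^i\dd r
\ge\frac{\varepsilon\delta}4P_t(B)-\delta\,\E_t[\Lambda1_{B^c}]=\frac{\varepsilon\delta}4+o(\delta).
\end{equation}

\smallskip\noindent\emph{Step 4: an upper bound.}
On $B$ we have $\psi^i_{\tau\wedge s}=0$. All components of $\psi$, $\eta$ and $\bar\eta$ are nonnegative, so Lemma \ref{ui} gives
\[
\bar\eta^i\,\E_t\psi^i_{\tau\wedge s}\le\E_t[\psi_{\tau\wedge s}\cdot\eta_{\tau\wedge s}]+\E_t[Q1_{B^c}].
\]
The last term is at most $\delta(\E_t\Lambda)^{1/2}P_t(B^c)^{1/2}=o(\delta)$. Put $\xi^\Sigma=\sum_j\xi^j$. By (\ref{psieta}), the other term is at most
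\[
\delta\,\E_t\big[\Lambda(\xi^\Sigma_{\tau-}-\xi^\Sigma_t)\big]
=\delta\big(\E_t[\Lambda\xi^\Sigma_{\tau-}]-\xi^\Sigma_t\,\E_t\Lambda\big).
\]
This is $o(\delta)$ by (\ref{mc}), since $\xi_{\tau-}$ is $\F_\tau$-measurable and $\xi_t(\omega)\to\xi_{\tau-}(\omega)$. Finally, $\bar\eta^i\ge\varepsilon P_t(B)$, which tends to $\varepsilon$. Hence $\E_t\psi^i_{\tau\wedge s}=o(\delta)$, contradicting (\ref{low}).
\end{proof}

\section{Continuity of Optimal Singular Controls}\label{sec4}

\subsection{The Continuity Theorem}

\begin{theorem}\label{main}
Let \emph{(A1)--(A3)} hold.

\emph{(i)} Every optimal control satisfies, almost surely, for all $r\in(0,T)$,
\begin{equation}\label{jumpbound}
|\Delta X_r|\le\frac L{2c}\,(1+|p_r|)\,|\Delta\Theta_r|,\qquad K(r)\cdot\Delta\xi_r=-\Delta Y_r=-p_r\cdot\Delta X_r .
\end{equation}
In particular, $X$ and $Y$ are continuous on $(0,T)$ if $\Theta$ is.

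\emph{(ii)} If also \emph{(A4)} holds and $\Theta$ is continuous on $(0,T)$, then an optimal control exists, and the singular part $\xi$ of every optimal control is continuous on $(0,T)$.
\end{theorem}

\begin{proof}
Put $\lambda=\Delta\xi_r$, so that $\Delta X_r=G\lambda$ and $\Delta Y_r=-K\cdot\lambda$. By (\ref{mpcond}), $\phi_r\cdot\lambda=0$. This is the second assertion in (\ref{jumpbound}).

Suppose that $\Delta X_r\ne0$. In the formula (\ref{nu}) for $\nu$, only $f_x$ and $f_y$ can jump. Theorem \ref{junction} gives
\[
0\le\lambda\cdot(\nu_r-\nu_{r-})=-\big(\Delta f_x\cdot\Delta X_r+\Delta f_y\,\Delta Y_r\big).
\]
Freeze $\theta=\Theta_{r-}$ and add the two inequalities (\ref{cvxf}) between $(X_{r-},Y_{r-})$ and $(X_r,Y_r)$. Then use the Lipschitz continuity of $Df$ to account for the jump of $\Theta$. This gives
\[
\Delta f_x\cdot\Delta X_r+\Delta f_y\,\Delta Y_r\ge2c|\Delta X_r|^2-L|\Delta\Theta_r|\big(|\Delta X_r|+|\Delta Y_r|\big).
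\]
Since $|\Delta Y_r|\le|p_r||\Delta X_r|$, part (i) follows. Part (ii) follows from (i), the positivity of $K$, and Proposition \ref{exist}.
\end{proof}

\begin{remark}
In case (ii), the optimal control is a reflection on $(0,T)$ in the following sense: each $\xi^i$ is continuous and increases only when the nonnegative process $\phi^i$ vanishes. For instance, let $X=x+G\xi$, where $G$ is any constant matrix, and minimize
\[
\E\Big[\int_0^T(X_r-\Theta_r)^\top\mathsf Q\,(X_r-\Theta_r)\dd r+\sum_i\xi^i_T\Big].
\]
The theorem applies to every positive definite $\mathsf Q$ and every target in Remark \ref{remA3}. It also covers Markovian problems satisfying (A1)--(A4), without any information on the free boundary.
\end{remark}

\subsection{Examples}

The first example shows that continuous coefficients are not enough, and that (A3) is sharp up to a logarithmic factor, already in dimension one.

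\begin{example}\label{exlog}
Take $n=m=d=1$, $T=3$, $x=0$, $b=\sigma=\Phi=0$, $G=K=1$ and $f=\frac12(x-\theta)^2$. Then (A1), (A2) and (A4) hold. \emph{There is a bounded, adapted, continuous $\Theta$ such that}
\begin{equation}\label{logmod}
\E_t\|\Theta'-\Theta\|^k\le C_k\big(\delta^{1/2}(1+|\log\delta|)^3\big)^k\qquad\text{for all }k\ge1,
\end{equation}
\emph{and every optimal control jumps at time $1$ with positive probability.}

Put $\varepsilon_j=(j+1)^{-2}/8$ for $j\ge0$. For every $j$, remove from $\R$ the open intervals of radius $\varepsilon_j2^{-j}$ centered at the points of $2^{-j}\mathbb Z$. The remaining set $\mathcal C$ is closed and $1$-periodic. It has positive measure because $2\sum_j\varepsilon_j<1$. Let
\[
N=\int_0^1\big(1+|\log(1-r)|\big)^3\dd W_r,\qquad\varrho=\operatorname{dist}(N,\mathcal C)\le\tfrac12 .
\]
Then $P(\varrho=0)>0$.

For $t<1$, the conditional law of $N$ given $\F_t$ is Gaussian. Its variance $a^2$ satisfies $(1-t)(1+|\log(1-t)|)^6\le a^2\le C$. Let $j\ge0$ be the least integer with $2^{-j}\le a$. Then $2^{-j}\ge a/C$ and $j+1\le C(1+|\log(1-t)|)$. One of the intervals removed at level $j$ lies within distance $a$ of the conditional mean. Therefore
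\[
\E_t\varrho^2\ge\frac{(\varepsilon_j2^{-j})^3}{Ca}\ge\frac{a^2}{C(j+1)^6}\ge\frac{1-t}\gamma
\]
for a constant $\gamma>0$.

For $u\in[0,\infty)$ define
\[
\Psi(u)=\big(\gamma+(2\gamma+1)u\big)\big((1-u)^+\big)^2,\qquad\Xi(u)=\min\{(u-1)^+,1\}.
\]
Extend $\Psi$, its derivative $\dot\Psi$, and $\Xi$ to $u=\infty$ by continuity. Note that $\Psi(0)=\gamma$ and $\dot\Psi(0)=1$. For $r<1$ set
\[
\Theta_r=1,\qquad\xi_r=0,\qquad\phi_r=\gamma\,\E_r\varrho^2-(1-r).
\]
For $r\ge1$ put $u_r=(r-1)/\varrho^2$, with $u_r=\infty$ if $\varrho=0$, and set
\[
\Theta_r=\Xi(u_r)+\dot\Psi(u_r)+2(r-2)^+,\qquad\xi_r=\Xi(u_r),\qquad\phi_r=\varrho^2\Psi(u_r)+\big((r-2)^+\big)^2 .
\]
Both $\Theta$ and $\phi$ have continuous paths. The process $\phi$ has drift $\Theta-\xi$ and terminal value $1$, so it is the switching function of $\xi$. It is nonnegative. It vanishes on $[1+\varrho^2,2]$, which carries $\mathrm d\xi$.

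The sufficiency and uniqueness parts of Proposition \ref{mp} do not use the resampling estimate. So $\xi$ is optimal, and is the only optimal control on $[0,3)$. On $\{\varrho=0\}$ it equals $1_{[1,3]}$.

It remains to check (\ref{logmod}). The function $g=\Xi+\dot\Psi-1$ is Lipschitz and vanishes on $[2,\infty]$. The map $\varrho\mapsto g(\cdot/\varrho^2)\in L^2(0,\infty)$ is continuous at $0$, and its derivative has the constant norm $2\|u\dot g(u)\|_{L^2}$. Since $\Theta_3=3$, it follows that $\|\Theta'-\Theta\|\le C|N'-N|$. The variable $N'-N$ is centered Gaussian and independent of $\F_t$, with variance at most $C\delta(1+|\log\delta|)^6$.
\end{example}

The second example shows that the restriction to finitely many directions cannot be dropped.

\begin{example}\label{exdisc}
Take $n=2$, $d=1$ and $T=2$. Put
\[
e_r=(\cos W_{r\wedge1},\ \sin W_{r\wedge1}),\qquad\Theta_r=\big(\tfrac12+2(r-1)^+\big)e_r .
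\]
This target is continuous and satisfies (A3). Consider adapted c\`adl\`ag processes $X$ with $X_{0-}=0$ and total variation in $L^{\infty-}$, and minimize
\[
I(X)=\E\Big[\frac12\int_0^2|X_r-\Theta_r|^2\dd r+\int_{[0,2]}|\mathrm dX_r|_*\Big].
\]
If the unit ball of the norm $|\cdot|_*$ is a polygon, take its vertices as the columns of $G$, with $K_i=1$. By Theorem \ref{main}, the minimizer is continuous on $(0,2)$.

\emph{For the Euclidean norm, the minimizer is $X=\frac12e_1\,1_{[1,2]}$.} Indeed, the process $p_r=-\big(1-((r-1)^+)^2\big)e_r$ has drift $\Theta-X$ by It\^o's formula. It also satisfies $p_2=0$, $|p|\le1$ and $p_1\cdot\Delta X_1=-|\Delta X_1|$. For any competitor $\hat X$, integration by parts gives
\[
I(\hat X)-I(X)=\frac12\E\|\hat X-X\|_2^2+\E\int_{[0,2]}\big(|\mathrm d\hat X|+p\cdot\mathrm d\hat X\big)\ge\frac12\E\|\hat X-X\|_2^2 .
\]
Here the direction of the jump has no atoms. So no fixed direction can play the role of the index $i$ in the proof of Theorem \ref{junction}.
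\end{example}

\section{Concluding Remarks}\label{sec5}

For the convex systems described by (A1)--(A3), jumps of the optimal state inside $(0,T)$ come only from jumps of the coefficients. The examples show that rough dependence on the noise, or a curved control cost, can create jumps from continuous data. Several questions are not settled here.

\begin{itemize}
\item Our argument gives no modulus of continuity. We do not know whether H\"older continuous coefficients give H\"older continuous optimal controls in every dimension.

\item State-dependent diffusion coefficients are not covered, and some regularity in time would be needed to include them. For instance, a second state $\int1_{\{r<1\}}X_r\dd W_r$ with quadratic terminal cost produces the discontinuous running cost $1_{\{r<1\}}X_r^2$.

\item We have not studied the stochastic HJB inequality mentioned in \cite{Z2}, random matrices $G$ and $K$, or nonconvex costs.
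\end{itemize}

\appendix
\section{Proofs of Auxiliary Results}

\begin{proof}[Proof of Lemma \ref{expansion}]
(i) Put $\beta=\hat Y-Y-p\cdot(\hat X-X)$. Since $b$ and $\sigma$ are affine, It\^o's formula and (\ref{adj}) show that, up to a martingale differential,
\[
\mathrm d(\chi\beta)=-\chi\big[H_\theta\cdot(\hat\Theta-\Theta)+H_v\cdot(\hat v-v)+R\big]\dd r-\psi\cdot\mathrm d(\hat\xi-\xi).
\]
The stochastic integral is a true martingale because all moments are finite. Also $\beta_T=\Phi_\theta\cdot(\hat\Theta_T-\Theta_T)+R^\Phi$. This gives (\ref{ident}) with
\[
\ell(\vartheta)=\chi_s^{-1}\EG\Big[\int_s^T\chi H_\theta\cdot\vartheta\dd r+\chi_T\Phi_\theta\cdot\vartheta_T\Big].
\]
Integrating from $0-$ gives the formula for $J$.

(ii) The difference $\hat X-X$ solves a linear equation whose forcing is linear in $\hat\Theta-\Theta$. This gives (\ref{fwd}). Put
\[
V=\|\hat\Theta-\Theta\|+\sup_{s\le r\le T}|\hat X_r-X_r|,\qquad\text{so that}\qquad\EG V^8\le C(|a|+\kappa)^8 .
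\]
Since $|Df(r,w)|\le C(1+|w|)$, and likewise for $\Phi$,
\begin{equation}\label{source}
|\Phi(\hat\Theta_T,\hat X_T)-\Phi(\Theta_T,X_T)|+\int_s^T|f(r,\hat\Theta,\hat X,Y,Z,v)-f(r,w)|\dd r\le\Lambda V+CV^2 .
\end{equation}
For $|a|\le1$, Lemma \ref{bsde} with $k=4$ gives
\[
\Big(\EG\Big[\sup_{r\ge s}|\hat Y_r-Y_r|^4+\Big(\int_s^T|\hat Z-Z|^2\dd r\Big)^2\Big]\Big)^{1/2}\le\Gamma(|a|^2+\kappa^2),
\]
where $\Gamma=C\big((\EG\Lambda^8)^{1/4}+1+\kappa^2\big)=O(1)$. We have $|R|\le L|\hat w-w|^2$ and $|R^\Phi|\le LV^2$. Now (\ref{upper}) follows from (\ref{ident}) and the Cauchy--Schwarz inequality, after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exist}]
We use the classical approximation by controls of bounded velocity; see \cite{MT}. The work lies in bounding all moments of $\xi_T$.

\smallskip\noindent\emph{Step 1: approximation.}
Say that admissible controls \emph{converge} if $v$ and $\xi$ converge in $L^2(\mathrm dr\otimes\mathrm dP)$, while $\xi_T$ converges in $L^2(P)$ and stays bounded in every $L^k$. Integrating $\int G\dd\xi$ and $\int K\cdot\mathrm d\xi$ by parts and using Lemma \ref{bsde}, we see that $J$ is continuous for this convergence. By Lemma \ref{expansion}(i), $J$ is convex.

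Let $\mathcal U_N$ consist of the admissible controls with $\xi=\int_0^\cdot\dot\xi\dd r$ and $\dot\xi\in[0,N]^m$. Any admissible $\xi$, extended by zero to negative times, is the limit as $h\downarrow0$ of
\[
\frac1h\int_{r-h}^r(\xi_u\wedge h^{-1})\dd u+\frac{(r-T+h)^+}h\,\big(\E_{T-h}[\Delta\xi_T]\wedge h^{-1}\big),
\]
with minima taken componentwise. Hence $\inf_{\mathcal U_N}J\downarrow\inf J$.

By weak compactness, $J$ has a minimizer $(v,\xi)$ in $\mathcal U_N$. As in Proposition \ref{mp}, it satisfies the third condition in (\ref{mpcond}), and $\psi\cdot(u-\dot\xi)\ge0$ a.e.\ for all $u\in[0,N]^m$. In Steps 2 and 3, $C$ and $\Lambda$ do not depend on $N$.

\smallskip\noindent\emph{Step 2: a bound on $Z$.}
Write $f=f^0+\alpha Y+\beta\cdot Z$, where $f^0=f(r,\Theta,X,0,0,v)\ge0$ and $|\alpha|,|\beta|\le L$. Under the Girsanov measure associated with $\beta$, the process
\[
e^{\int_s^r\alpha}\,Y_r+\int_s^re^{\int_s^u\alpha}\,(f^0\dd u+K\cdot\mathrm d\xi_u),\qquad r\ge s,
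\]
is a continuous martingale. Hence $Y\ge0$, and the martingale is nonnegative with initial value $Y_s$. Apply the maximal inequality for nonnegative martingales and the Burkholder--Davis--Gundy inequality. They show that its supremum and the square root of its bracket have conditional moments of order $3/4$ bounded by $CY_s^{3/4}$. Returning to $P$ by H\"older's inequality, we get
\begin{equation}\label{Sig}
\EG\Sigma^{2/3}\le CY_s^{2/3},\qquad\Sigma=\Phi(\Theta_T,X_T)+\int_s^T(f^0+Y+|Z|)\dd r .
\end{equation}

Consider the competitor with coefficients $\Theta'$, initial state $X'_s$ and control $(v,\xi)$. Identity (\ref{ident}) about the primed system gives $Y'_s\le\hat Y_s$. A nonnegative function $\varphi$ with $L$-Lipschitz gradient satisfies $|D\varphi|^2\le2L\varphi$. Apply this, in the variables $(\theta,x)$, to $\Phi$ and to $f+L|y|+L|z|$. It shows that the left side of (\ref{source}) is at most $C(\Sigma^{1/2}V+V^2)$.

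Put $\bar\kappa=\kappa+|X'_s-X_s|$. Use Lemma \ref{bsde} with $k=8/7$, H\"older's inequality, (\ref{fwd}) and (\ref{Sig}). This gives $Y_s'-Y_s\le C(Y_s^{1/2}\bar\kappa+\bar\kappa^2)$. By symmetry,
\[
|Y'_s-Y_s|\le C\big(Y_s^{1/2}+(Y'_s)^{1/2}\big)\bar\kappa+C\bar\kappa^2 .
\]
Since $|\sigma|\le C(1+|\Theta|)$, the variable $\bar\kappa$ is bounded by the sum of two terms. One is $O(\delta^{1/2})$ uniformly in $N$, and the other is $O(\delta)$ for each fixed $N$. Lemma \ref{integrand} now gives
\[
|Z|\le\Lambda Y^{1/2}\le\Lambda^2+Y\qquad\text{a.e.}
\]

\smallskip\noindent\emph{Step 3: passage to the limit.}
By (A4),
\[
0\le Y_r+\int_0^rK\cdot\mathrm d\xi\le Y_0+L\int_0^r(Y+|Z|)\dd u+\int_0^rZ\cdot\mathrm dW,
\]
and $Y_0\le\inf_{\mathcal U_1}J$. By Step 2, the Burkholder--Davis--Gundy inequality and Gronwall's lemma, $\sup Y$ and $\xi_T$ are bounded in every $L^k$, uniformly in $N$.

By Mazur's lemma, convex combinations of minimizers with $N\to\infty$ can be chosen so that $(v,\xi,\xi_T)$ converges in $L^2$ and almost everywhere. The limit of $\xi$ has an adapted, nondecreasing, right-continuous version on $[0,T)$, bounded by the limit of $\xi_T$. So the limit is an admissible control. By convexity and continuity of $J$, it is optimal.
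\end{proof}

\end{document}
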